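\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\begin{document}

\title{Full spark Fourier frames and the critical density for declipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By Landau's theorem, stable sampling of signals with spectrum in a compact set $S\subseteq\R^d$ requires density at least $|S|/(2\pi)^d$. We find the density needed when the signals are real and bounded by $1$, and each sample is clipped at a level $\lambda<1$. For every compact symmetric spectrum, the critical density for stable recovery is Landau's density divided by the least proportion of time that a signal can spend unclipped. It is finite exactly when the spectrum avoids the origin, and it is then of order $1/\lambda$. For spectra in a sufficiently narrow band around a nonzero carrier frequency, it is exactly $\pi/(2\arcsin\lambda)$ times Landau's density. The main step is a converse to Landau's theorem: every separated set has an arbitrarily small perturbation such that, for every compact $S$, every subset of lower density greater than $|S|/(2\pi)^d$ is a sampling set.
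\end{abstract}

\maketitle

\section{Introduction}

A microphone or radio receiver which is driven beyond its range clips the signal that it records. Between the clipped peaks the signal passes through the range of the device, and the samples taken there are exact. One can therefore try to compensate for clipping by sampling more often. The goal of this paper is to determine how many samples this takes.

Let $\phi_\lambda(s)=\max(-\lambda,\min(s,\lambda))$. Alharbi, Freeman, Ghoreishi, Johnson, and Randrianarivony \cite{AFGJR} began the frame theoretic study of recovering a vector $x$ from the values $\phi_\lambda(\langle x,x_j\rangle)$. They showed that recovery on a ball of $\R^n$ is possible exactly when the unsaturated frame vectors always span. They asked how many measurements are needed at a given level $\lambda$, and they reduced this to a counting problem for \emph{full spark} frames, in which any $n$ vectors span. Freeman and Haider \cite{FH} obtained the corresponding Lipschitz bounds. Abdalla, Freeman, Ramos, and Taylor \cite{AFRT} proved for $\lambda\leq 1/2$ that $O(\lambda^{-1}\log(1/\lambda)n)$ random vectors of norm $\sqrt n$ suffice. We answer the question about the number of measurements in the setting from which declipping arose, where the measurements are samples of a band-limited function.

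For a compact set $S\subseteq\R^d$, let $PW_S$ be the space of functions $f(t)=\int_S g(\xi)e^{i\xi\cdot t}\,d\xi$ with $g\in L^2(S)$, and let $\nu(S)=|S|/(2\pi)^d$. A separated set $\Gamma\subseteq\R^d$ is a \emph{sampling set} for $PW_S$ with \emph{lower bound} $A>0$ if
\[
A\|h\|_2^2\leq\sum_{t\in\Gamma}|h(t)|^2\qquad\text{for all }h\in PW_S.
\]
Equivalently, the exponentials with frequencies in $\Gamma$ form a frame of $L^2(S)$. Landau \cite{L67} proved that sampling sets satisfy $D^-(\Gamma)\geq\nu(S)$, where $Q_T=[0,T]^d$ and
\[
D^-(\Gamma)=\liminf_{T\to\infty}\ \inf_{x\in\R^d}T^{-d}\,\#\big(\Gamma\cap(x+Q_T)\big).
\]

We call a nonempty compact set $S=-S$ a \emph{spectrum} if every ball centered in $S$ meets $S$ in positive measure. The last condition only removes a null set, which does not affect $PW_S$. Our signals are the elements of
\[
X_S=\{f\in PW_S: f\text{ is real valued and }\|f\|_\infty\leq1\},
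\]
and $0<\lambda<1$ throughout. Following \cite{AFGJR}, we say that a separated set $\Lambda$ does \emph{stable $\lambda$-saturation recovery on $X_S$} if there is $C>0$ with
\begin{equation}\label{E:stable}
\|f-g\|_2^2\leq C^2\sum_{t\in\Lambda}|\phi_\lambda(f(t))-\phi_\lambda(g(t))|^2\qquad\text{for all }f,g\in X_S.
\end{equation}
The \emph{critical density} $D_S(\lambda)$ is the infimum of $D^-(\Lambda)$ over all such $\Lambda$, and is $\infty$ if there are none. The least proportion of time for which a signal is unclipped is
\[
m_S(\lambda)=\lim_{T\to\infty}\ \inf_{f\in X_S}T^{-d}\big|\{t\in Q_T:|f(t)|\leq\lambda\}\big|.
\]
Our main result, Theorem \ref{T:main}, is that for every spectrum and every $0<\lambda<1$,
\begin{equation}\label{E:main}
D_S(\lambda)=\frac{\nu(S)}{m_S(\lambda)}.
\end{equation}

In Section \ref{S:SR} we prove the inequality $\geq$ by averaging Landau's theorem. The difficulty in the other direction is that Landau's condition is not sufficient for sampling, even when $S$ consists of two intervals, and that it is the signal which decides which samples survive. In Section \ref{S:spark} we overcome this by constructing Fourier frames which play the role of full spark frames. We prove that every separated set has an arbitrarily small perturbation $\Lambda$ such that, for \emph{every} compact $S$ and \emph{every} $\Gamma\subseteq\Lambda$,
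\[
D^-(\Gamma)>\nu(S)\quad\Longrightarrow\quad\Gamma\text{ is a sampling set for }PW_S.
\]
The closest earlier results that we know of are the universal sampling sets of Olevskii and Ulanovskii \cite{OU08} and of Matei and Meyer \cite{MM10}, for which this implication is proved for the whole set $\Gamma=\Lambda$. Random constructions for multi-band spectra appear in \cite{ACR}, and exponential frames near Landau's density with controlled bounds appear in \cite{BV}.

In Section \ref{S:min} we prove \eqref{E:main}. We show that $D_S(\lambda)=\infty$ if $0\in S$, and that otherwise $D_S(\lambda)$ is of order $1/\lambda$ in every dimension. In contrast, if $S$ contains an annulus centered at the origin then a lattice needs density at least $c\lambda^{-d}$ for small $\lambda$. For $S=[-b,-a]\cup[a,b]$ and $\lambda\leq1/4$ we find that $D_S(\lambda)$ is $b(b-a)/(a\lambda)$ up to absolute constants. In Section \ref{S:narrow} we prove that when $b/a$ is below an absolute constant greater than $1$, no signal is clipped for a greater proportion of time than a pure tone. For these bands we obtain the exact formula
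\[
D_S(\lambda)=\frac{b-a}{2\arcsin\lambda}\qquad\text{for all }0<\lambda<1.
\]
The stability constants in our constructions are not explicit, and we do not decide what happens at the critical density itself.

The idea that a spectral gap at the origin protects a signal against clipping goes back to Logan \cite{L65,L77}, who studied high-pass signals and their recovery from zero crossings. It is also instructive to compare clipping with folding, where samples are reduced modulo $2\lambda$. Romero and Shafkulovska \cite{RS26} proved, for an interval spectrum, that any density above the Nyquist rate gives stable recovery from folded samples under an energy bound. We bound only the amplitude, so our signals may be clipped for arbitrarily long times.

\section{Saturation recovery for Fourier frames}\label{S:SR}

We write $c,C$ for positive constants which may change from line to line. We freely use Bernstein's inequality, and the Plancherel--P\'olya inequality $\sum_{k\in\Z^d}\sup_{k+Q_1}|h|^2\leq C\|h\|_2^2$ for $h\in PW_S$.

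Let $S$ be a spectrum and let $m_{S,T}(\lambda)$ be the infimum in the definition of $m_S(\lambda)$. Packing a large cube with translates of $Q_T$ shows that the limit exists and equals $\sup_T m_{S,T}(\lambda)$. If $f$ is a locally uniform limit of elements of $X_S$, then by Fatou's lemma we still have
\begin{equation}\label{E:limit}
|\{t\in Q_T:|f(t)|\leq\lambda\}|\geq m_{S,T}(\lambda)T^d.
\end{equation}
Each tone $\cos(\xi\cdot t+\theta)$ with $\xi\in S$ is such a limit, as one sees by averaging over the frequencies in $S$ near $\xi$. Hence
\begin{equation}\label{E:tone}
m_S(\lambda)\leq\tfrac2\pi\arcsin\lambda,\qquad\text{and}\qquad m_S(\lambda)=0\text{ if }0\in S.
\end{equation}

For $f\in X_S$ we denote the unsaturated samples by $\Lambda_\lambda(f)=\{t\in\Lambda:|f(t)|\leq\lambda\}$. The next proposition adapts the shrinking argument of \cite{AFGJR} and the midpoint argument of \cite{FH}.

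\begin{prop}\label{P:char}
Let $S$ be a spectrum and let $\Lambda$ be separated. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\Lambda$ does stable $\lambda$-saturation recovery on $X_S$.
\item The sets $\Lambda_\lambda(f)$, $f\in X_S$, are sampling sets for $PW_S$ with a common lower bound.
\end{enumerate}
\end{prop}

\begin{proof}
Assume \eqref{E:stable} and let $f\in X_S$. As $f$ vanishes at infinity, only finitely many samples satisfy $|f(t)|>\lambda$. Choose $0<r<1$ so that $|rf(t)|>\lambda$ at each of them. If $h\in PW_S$ is real and $\vp$ is small, then $rf+\vp h$ belongs to $X_S$ and has the same clipped values as $rf$ at those samples. Thus $\|h\|_2^2\leq C^2\sum_{t\in\Lambda_\lambda(f)}|h(t)|^2$. As $S=-S$, this extends to complex $h$.

Now assume (b) with bound $A$. Let $f,g\in X_S$, $h=f-g$, and $t\in\Lambda_\lambda(\frac{f+g}2)$. The interval between $f(t)$ and $g(t)$ has its midpoint in $[-\lambda,\lambda]$, so
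\[
|\phi_\lambda(f(t))-\phi_\lambda(g(t))|\geq\min(|h(t)|/2,\lambda)\geq\lambda|h(t)|/2.
\]
This gives \eqref{E:stable} with $C=2/(\lambda\sqrt A)$.
\end{proof}

We need Landau's theorem in a uniform form. We recall the argument of Nitzan and Olevskii \cite{NO12}, which provides it.

\begin{lem}\label{L:Landau}
Let $\Lambda$ be separated and let $A,\eta>0$. There is $T_0$ such that every sampling set $\Gamma\subseteq\Lambda$ for $PW_S$ with lower bound $A$ has at least $(\nu(S)-\eta)T^d$ points in every cube $Q$ of side $T\geq T_0$.
\end{lem}

\begin{proof}
Let $k_x$ be the reproducing kernel of $PW_S$ at $x$, and let $(g_\gamma)$ be the canonical dual of the frame $(k_\gamma)_{\gamma\in\Gamma}$. Writing $\nu=\nu(S)=\|k_x\|^2$, we have
\[
\nu=\sum_\gamma k_\gamma(x)\overline{g_\gamma(x)},\qquad \sum_\gamma|g_\gamma(x)|^2\leq\nu/A,\qquad A\|g_\gamma\|^2\leq\langle k_\gamma,g_\gamma\rangle\leq1.
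\]
Let $Q'$ and $Q''$ consist of the points of $Q$ at distance at least $R$ and $2R$ from its boundary. We integrate the identity over $x\in Q'$. Given $\delta>0$, we may choose $R$ independently of $\Gamma$ and $Q$ so that, by Cauchy--Schwarz, the terms with $\gamma\notin Q$ contribute at most $\delta|Q'|$ in total and each term with $\gamma\in Q''$ contributes at most $1+\delta$. The other $O(RT^{d-1})$ terms are uniformly bounded. Hence $(\nu-\delta)|Q'|\leq(1+\delta)\#(\Gamma\cap Q)+O(RT^{d-1})$.
\end{proof}

\begin{prop}\label{P:lower}
For every spectrum $S$ we have $D_S(\lambda)\geq\nu(S)/m_S(\lambda)$.
\end{prop}

\begin{proof}
Suppose that $\Lambda$ does stable $\lambda$-saturation recovery on $X_S$, and let $\eta>0$. Take $T$ large, and choose $f\in X_S$ so that $E=\{t\in Q_T:|f(t)|\leq\lambda\}$ has measure at most $(m_S(\lambda)+\eta)T^d$. Applying Proposition \ref{P:char} and Lemma \ref{L:Landau} to the translates of $f$ gives $\#(\Lambda\cap(x+E))\geq(\nu(S)-\eta)T^d$ for all $x$. Integrating over $x$ in any cube $Q$ gives
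\[
|E|\cdot\#\big(\Lambda\cap(Q+Q_T)\big)\geq(\nu(S)-\eta)T^d|Q|.
\]
Thus $D^-(\Lambda)\geq(\nu(S)-\eta)/(m_S(\lambda)+\eta)$, and we let $\eta\to0$.
\end{proof}

\section{Full spark Fourier frames}\label{S:spark}

We call a set \emph{$(\theta,L)$-dense} if it has at least $\theta L^d$ points in each cube $L(k+[0,1)^d)$, $k\in\Z^d$. We call a separated set $\Lambda$ \emph{full spark} if for every compact $S$, every $\theta>\nu(S)$, and every $L>0$, the $(\theta,L)$-dense subsets of $\Lambda$ are sampling sets for $PW_S$ with a common lower bound. In particular, every $\Gamma\subseteq\Lambda$ with $D^-(\Gamma)>\nu(S)$ is then a sampling set.

We will first show that a random perturbation has a version of this property on a large torus. The lower bound there will be exponentially small, but with a rate as small as we like, and this is enough to pass to $\R^d$. In this section $|\cdot|$ is the maximum norm on $\R^d$, and $\mu$ is the uniform probability measure on $\R^d/\ell\Z^d$. We begin with two facts about trigonometric polynomials, the second of which is a Remez-type inequality.

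\begin{lem}\label{L:trig}
Let $p\neq0$ be a trigonometric polynomial on $\R^d/\ell\Z^d$ with frequencies in $[-b,b]^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is an increasing function $\omega$, depending only on $b$ and $d$, with $\omega(0+)=0$ and such that $u=\log|p|$ satisfies
\begin{equation}\label{E:trans}
\|u(\cdot+y)-u\|_{L^1(\mu)}\leq\ell\,\omega(|y|/\ell)\qquad\text{for all }y\in\R^d.
\end{equation}
\item For $\vp>0$ we have $\mu\{|p|\geq e^{-\vp\ell}\|p\|_\infty\}\geq q_0$, where $q_0>0$ depends only on $\vp,b,d$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix all variables but one, and write $z=e^{2\pi it/\ell}$ for the remaining one. After reflecting zeros across the unit circle, $|p|$ is a constant times a product of at most $b\ell$ factors $|1-wz|$ with $|w|\leq1$. The $k$th Fourier coefficient of $\log|1-wz|$ has modulus at most $1/|k|$ for $k\neq 0$. Hence these functions are uniformly continuous under rotations in $L^2$. Translating one variable at a time proves (a).

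For $|z_0|=1$ and $0<r<1$ we have
\[
|1-rwz_0|^2-r|1-wz_0|^2=(1-r)(1-r|w|^2)\geq0.
\]
Thus the Poisson integral of $\log|1-wz|$ at $rz_0$ is at least $\log|1-wz_0|+\frac12\log r$. Let $P$ be the product of $d$ Poisson measures of radius $r$, centered at a point where $|p|$ is maximal. Integrating one variable at a time gives $\int\log(\|p\|_\infty/|p|)\,dP\leq\frac12db\ell\log(1/r)$. Take $r=e^{-\vp/(db)}$. By Markov's inequality the set in (b) has $P$-measure at least $1/2$, and $P\leq(2/(1-r))^d\mu$.
\end{proof}

For the next two results we fix a separated set $(t_j)_{j\in J}$ and disjoint closed cubes $B_j$ of equal positive side length, with $|x-t_j|\leq1$ for $x\in B_j$. We also fix a finite union of cubes $S$, a number $\theta>\nu(S)$, and $L\in\N$. A set $I\subseteq J$ is \emph{dense} if $(t_j)_{j\in I}$ is $(\theta,L)$-dense. Choose $0<\kappa<1$ so that $S^+=S+[-\kappa,\kappa]^d$ has $\nu(S^+)<\theta$. Let $V_\ell$ be the span of the functions $e^{i\xi\cdot x}$ with $\xi\in S^+\cap\frac{2\pi}\ell\Z^d$. A \emph{block} is a cube $\frac\ell4k+[0,\ell)^d$ with $k\in\Z^d$.

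\begin{prop}\label{P:block}
Let $0<\vp\leq1/2$, and let the points $x_j\in B_j$ be independent and uniformly distributed. There is $M\in\N$ for which the following holds as $\ell\to\infty$ through multiples of $4LM$. For each block $W$, with probability $1-o(1)$ uniformly in $W$,
\begin{equation}\label{E:block}
\sum_{j\in I,\ t_j\in W}|p(x_j)|^2\geq e^{-\vp\ell}\|p\|_\infty^2\qquad\text{for all dense }I\subseteq J\text{ and all }p\in V_\ell.
\end{equation}
\end{prop}

\begin{proof}
We discard all indices with $t_j\notin W$. Let $n=\dim V_\ell=(\nu(S^+)+o(1))\ell^d$. There are $K>0$ and $0<\eta<1$ such that, for large $\ell$, there are at most $Kn$ indices and $\theta\ell^d\geq(1+3\eta)n$. We will choose constants $q,\delta,\rho,M$ in this order, and then take $\ell$ large.

Consider the unit vectors $v(x)=n^{-1/2}(e^{i\xi\cdot x})_\xi\in\C^n$, where $\xi$ runs over the frequencies of $V_\ell$. Let $A_I=\sum_{j\in I}v(x_j)v(x_j)^*$ and $\tau=e^{-\vp\ell}$. As $\|p\|_\infty^2\leq n\|p\|_{L^2(\mu)}^2$ on $V_\ell$, it suffices to show that the least eigenvalue of $A_I$ is at least $\tau$ for all dense $I$.

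For $A\geq0$ let $\Psi(A)=\log\det(\tau+A)$. Adding $v(x)v(x)^*$ to $A$ increases $\Psi$ by
\[
u_A(x)=\log\big(1+v(x)^*(\tau+A)^{-1}v(x)\big)\in[0,\ell].
\]
This is the logarithm of a trigonometric polynomial with frequencies in $S^+-S^+$. Hence $u_A$ satisfies \eqref{E:trans}, and so does any average of such functions.

Suppose that $A$ has a unit eigenvector $w$ with eigenvalue less than $\tau$, and let $p=\langle v,w\rangle$. Then $\|p\|_\infty^2\geq1/n$ and $u_A\geq\log(|p|^2/2\tau)$. Where $|p|\geq e^{-\vp\ell/4}\|p\|_\infty$, we get $u_A\geq\vp\ell/2-\log 2n\geq\vp\ell/3$. By Lemma \ref{L:trig}(b) there is $0<q<1$, depending only on $\vp$ and $S^+$, such that
\begin{equation}\label{E:gain}
\int u_A\,d\mu\geq q\ell\qquad\text{whenever $A$ has an eigenvalue less than }\tau.
\end{equation}
Set $\delta=q^2\eta^2/1000$, and choose $0<\rho<1$ with $2\cdot3^K\rho^\delta\leq1/2$.

Divide $W$ into $M^d$ equal cubes, which we call cells, and let $c(j)$ be the cell containing $t_j$. A dense set has at least $(1+3\eta)n/M^d$ indices in each cell. For a function $u$ satisfying \eqref{E:trans}, let $\langle u\rangle_c$ be its mean over a cell $c$. The cubes $B_j$ with $c(j)=c$ are disjoint, and their points are within $2\ell/M$ of every point of $c$. Therefore
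\[
\sum_j\int_{B_j}|u-\langle u\rangle_{c(j)}|\,dx\leq\Big(\frac M\ell\Big)^d\int_{|y|\leq2\ell/M}\int_W|u(x+y)-u(x)|\,dx\,dy\leq4^d\ell^{d+1}\omega(2/M).
\]
We call $j$ \emph{regular for $u$} if the inequality
\begin{equation}\label{E:fail}
u(x)<\langle u\rangle_{c(j)}-\delta\ell
\end{equation}
holds on at most a proportion $\rho$ of $B_j$. An index which is not regular contributes at least $\rho\delta\ell|B_j|$ to the sum above. We may thus fix $M$ so that, for every $u$ satisfying \eqref{E:trans}, all but $\delta n$ indices are regular.

We will run procedures of at most $n$ steps. Each step selects a function $u$ and a new index $j$, using only the positions of previously selected points. The step \emph{fails} if $j$ is regular for $u$ and $x_j$ satisfies \eqref{E:fail}. Given the past, this has probability at most $\rho$. So the number $F$ of failures satisfies
\begin{equation}\label{E:mgf}
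\E\rho^{-F}\leq2^n.
\end{equation}

\emph{Step 1: a subset with a large determinant.} Fix a dense set $I$. Using auxiliary randomness, independent of the points, we select indices $j_1,j_2,\dots$ as follows. At each step we choose a cell uniformly, and then choose an unused index of $I$ in that cell uniformly. We stop after $n$ steps, or earlier if some cell has been chosen more than $(1+\eta)n/M^d$ times. Let $\sigma$ be the number of steps. By the law of large numbers, $\sigma=n$ with probability greater than $1/2$.

Let $y_1,\dots,y_n$ be further independent points with distribution $\mu$, and put
\[
Z_i=\E_y\Psi\Big(\sum_{k\leq i}v(x_{j_k})v(x_{j_k})^*+\sum_{i<k\leq n}v(y_k)v(y_k)^*\Big).
\]
The arithmetic--geometric mean inequality gives $Z_i\leq n\log2$. The determinant $\det(e^{i\xi\cdot y_k})_{\xi,k}$ is a nonzero Laurent polynomial in $nd$ unimodular variables with integer coefficients. Its Mahler measure is thus at least $1$, that is, the logarithm of its modulus has nonnegative mean. (This follows from Jensen's formula, one variable at a time.) Hence $Z_0\geq-n\log n$.

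Let $u_i$ be $Z_i$ regarded as a function of its last point $x_{j_i}$. This is the function used at step $i$. It is a constant plus an average of functions $u_A$, so it satisfies \eqref{E:trans} and has oscillation at most $\ell$. Also $\int u_i\,d\mu=Z_{i-1}$.

Now fix the points $(x_j)$, and write $\E'$ for the expectation over the auxiliary choices. Given the earlier choices, $\langle u_i\rangle_{c(j_i)}$ has expectation $Z_{i-1}$. Each index is chosen with probability at most $1/(\eta n)$, so $j_i$ is irregular with probability at most $\delta/\eta$. Summing over the steps gives
\[
\E'Z_\sigma\geq-n\log n-\ell\,(\delta n+\delta n/\eta+\E'F).
\]
By \eqref{E:mgf} and Jensen's inequality, $\E\rho^{-\E'F}\leq2^n$. So $\E'F\leq\delta n$ outside an event of probability $2^n\rho^{\delta n}$. In that case $\E'(n\log2-Z_\sigma)\leq4\delta n\ell/\eta$ for large $\ell$. By Markov's inequality, some outcome with $\sigma=n$ gives a set $I_1\subseteq I$ with
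\begin{equation}\label{E:step1}
\Psi(A_{I_1})\geq-8\delta n\ell/\eta,
\end{equation}
and $I\setminus I_1$ has at least $\eta n/M^d$ indices in each cell.

\emph{Step 2: removing the small eigenvalues.} Fix any pair $I_1\subseteq I$ such that $I\setminus I_1$ has at least $\eta n/M^d$ indices in each cell. Start with $A=A_{I_1}$. While $A$ has an eigenvalue less than $\tau$, and for at most $s=\lfloor q\eta n/4\rfloor$ steps, we do the following. By \eqref{E:gain} and $u_A\leq\ell$, at least a proportion $q/2$ of the cells have $\langle u_A\rangle_c\geq q\ell/2$. These cells contain at least $q\eta n/2>s+\delta n$ indices of $I\setminus I_1$. We take the first such index $j$ which is unused and regular for $u_A$, and add $v(x_j)v(x_j)^*$ to $A$. A step which does not fail increases $\Psi$ by at least $q\ell/4$. By \eqref{E:mgf}, there are at most $\delta n$ failures outside an event of probability $2^n\rho^{\delta n}$.

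There are at most $3^{Kn}$ pairs $I_1\subseteq I$, so all the exceptional events in both steps have total probability at most $2^{1-n}$. Suppose that none of them occurs. Given a dense $I$, take $I_1$ from Step 1. If Step 2 ran for $s$ steps, then by \eqref{E:step1},
\[
\Psi(A_I)\geq(s-\delta n)q\ell/4-8\delta n\ell/\eta\geq q^2\eta n\ell/25.
\]
For large $\ell$ this contradicts $\Psi(A_I)\leq n\log(1+K)$. Hence Step 2 stops earlier, and the least eigenvalue of $A_I$ is at least $\tau$.
\end{proof}

\begin{prop}\label{P:global}
There are points $x_j\in B_j$ such that the sets $(x_j)_{j\in I}$, with $I$ dense, are sampling sets for $PW_S$ with a common lower bound.
\end{prop}

\begin{proof}
Apply Proposition \ref{P:block} with $\vp=\kappa/20$ and $\ell$ large. The event \eqref{E:block} depends only on the points with $t_j\in W$, and each block meets at most $7^d$ blocks. The Lov\'asz local lemma \cite{EL75} states that finitely many events can be avoided simultaneously if each has probability at most $1/(4D)$ and is jointly independent of all but $D$ of the others. So \eqref{E:block} can be satisfied on any finite family of blocks. It is a closed condition on the compact space $\prod_jB_j$, so we can choose $(x_j)$ satisfying it on every block.

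Let $k=\lfloor\kappa\ell/(4e)\rfloor$ and
\[
w(t)=\prod_{i=1}^d\Big(\frac{\sin(\kappa t_i/k)}{\kappa t_i/k}\Big)^k,\qquad t=(t_1,\dots,t_d).
\]
Then $w$ has frequencies in $[-\kappa,\kappa]^d$, $|w|\leq w(0)=1$, and $|w(t)|\leq e^{-k}(\ell/(4|t|))^k$. Let $h\in PW_S$ and put $h^\sharp(y)=\sup_t|h(t)|(1+|t-y|)^{-d}$. The Plancherel--P\'olya inequality gives $\|h^\sharp\|_2\leq C\|h\|_2$.

Given $y\in\R^d$, choose a block $W$ whose center is within $\ell/8$ of $y$. By Poisson summation,
\[
p(x)=\sum_{z\in\Z^d}h(x+\ell z)w(x+\ell z-y)
\]
belongs to $V_\ell$. If $|x-y|\leq3\ell/4$ and $z\neq0$, then $|x+\ell z-y|\geq\ell|z|/4$. Hence $|p(x)-h(x)w(x-y)|\leq C\ell^de^{-k}h^\sharp(y)$ for such $x$. This applies to $x=y$ and to each $x_j$ with $t_j\in W$. For dense $I$, \eqref{E:block} now gives
\[
|h(y)|\leq e^{\vp\ell/2}\Big(\sum_{j\in I,\ |x_j-y|\leq\ell}|h(x_j)|^2\Big)^{1/2}+C\ell^{2d}e^{\vp\ell/2-k}h^\sharp(y),
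\]
with $C$ independent of $\ell$. We take $L^2$ norms in $y$. If $\ell$ was chosen large enough, the last term has norm at most $\|h\|_2/2$. Thus $\|h\|_2^2\leq4(2\ell)^de^{\vp\ell}\sum_{j\in I}|h(x_j)|^2$.
\end{proof}

\begin{thm}\label{T:spark}
Let $(t_j)_{j\in J}\subseteq\R^d$ be separated and let $r>0$. There is a full spark set $(x_j)_{j\in J}$ with $|x_j-t_j|\leq r$ for all $j$.
\end{thm}

\begin{proof}
We may assume that $r$ is less than $1$ and less than a third of the separation. The sequences with $\sup_j|x_j-t_j|\leq r$ form a complete metric space under the uniform metric. Let $S$ be a finite union of cubes with rational vertices, let $\theta>\nu(S)$ be rational, and let $L\in\N$. Let $\mathcal U(S,\theta,L)$ be the set of sequences which satisfy the conclusion of Proposition \ref{P:global}.

Every ball in our space contains a product of cubes $B_j$ of equal side length, so $\mathcal U(S,\theta,L)$ is dense. It is open because
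\[
\sum_j|h(x_j)-h(x_j')|^2\leq C\sup_j|x_j-x_j'|^2\,\|h\|_2^2\qquad\text{for }h\in PW_S.
\]
By Baire's theorem, some $(x_j)$ belongs to all of these countably many sets.

Now let $S'$ be compact, $\theta'>\nu(S')$, and $L'>0$. Choose $S\supseteq S'$ and $\theta$ as above with $\theta<\theta'$. There is $L\in\N$ such that $(t_j)_{j\in I}$ is $(\theta,L)$-dense whenever $(x_j)_{j\in I}$ is $(\theta',L')$-dense. Hence $(x_j)$ is full spark.
\end{proof}

\section{Minimal density for saturation recovery}\label{S:min}

For a full spark set, saturation recovery becomes a matter of counting unsaturated samples, as it does in \cite{AFGJR}. We will take the samples in dense bursts separated by long gaps. Inside a burst, the proportion of unsaturated samples is close to the proportion of unsaturated time.

\begin{thm}\label{T:main}
Let $S\subseteq\R^d$ be a spectrum and let $0<\lambda<1$. Then $D_S(\lambda)=\nu(S)/m_S(\lambda)$. When this is finite, it is approached by arbitrarily small perturbations of periodic sets.
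\end{thm}

\begin{proof}
By Proposition \ref{P:lower} we may assume that $m=m_S(\lambda)>0$. Then $0\notin S$ by \eqref{E:tone}. Let $0<\eta<m$ and choose $T$ with $m_{S,T}(\lambda)>m-\eta$. Divide $Q_T$ into $N^d$ equal subcubes. We claim that, for large $N$, every $f\in X_S$ satisfies $|f|\leq\lambda$ throughout at least $(m-\eta)N^d$ of them.

If not, there are counterexamples $f_N$ for arbitrarily large $N$, and a subsequence converges locally uniformly to a bounded function $f$ with Fourier transform supported in $S$. This $f$ is real analytic and is not a nonzero constant, so $\{|f|=\lambda\}$ is a null set. By \eqref{E:limit}, there is a compact set $E\subseteq Q_T$ of measure greater than $(m-\eta)T^d$ on which $|f|<\lambda$. Far along the subsequence, $|f_N|<\lambda$ on every subcube which meets $E$. This contradiction proves the claim.

Define $R$ by $(m-\eta)N^d=(\nu(S)+\eta)R^d$, and take $N$ so large that $R>T$. Consider the centers of the subcubes together with their translates by $R\Z^d$. By Theorem \ref{T:spark}, an arbitrarily small perturbation of this periodic set is a full spark set $\Lambda$, and we may assume that each point stays in the interior of its subcube. As $X_S$ is translation invariant, the claim shows that $\Lambda_\lambda(f)$ is $(\nu(S)+\eta,R)$-dense for every $f\in X_S$. By Proposition \ref{P:char}, $\Lambda$ does stable $\lambda$-saturation recovery on $X_S$. Its density is $N^d/R^d=(\nu(S)+\eta)/(m-\eta)$, and we let $\eta\to0$.
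\end{proof}

We now estimate $m_S(\lambda)$. For lower bounds, a standard periodization lets us work with trigonometric polynomials.

\begin{lem}\label{L:per}
Let $U$ be a neighborhood of a compact set $S$ and let $0<\lambda'<\lambda$. Suppose that, for all large $T$, every real trigonometric polynomial $g$ on $\R^d/T\Z^d$ with frequencies in $U$ and $|g|\leq1$ satisfies $|\{|g|\leq\lambda'\}|\geq\gamma T^d$. Then
\[
|\{t\in Q_T:|f(t)|\leq\lambda\}|\geq(\gamma-o(1))T^d
\]
uniformly over all real $f$ with $|f|\leq1$ and Fourier transform supported in $S$.
\end{lem}

\begin{proof}
Let $\psi\geq0$ be a Schwartz function with integral $1$ and Fourier transform supported close to $0$. Put $w=\mathbf 1_{Q_T}*\psi$, so that $\sum_{k\in\Z^d}w(\cdot+Tk)=1$. Then $g=\sum_k(fw)(\cdot+Tk)$ has frequencies in $U$, $|g|\leq1$, and $|g-f|\leq2(1-w)$. The last quantity is at most $\lambda-\lambda'$ on $Q_T$ outside a boundary layer of bounded width.
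\end{proof}

In one variable, the Sturm--Hurwitz theorem states that a real trigonometric polynomial with period $T$ and no frequencies in $(-a,a)$ has at least $aT/\pi$ zeros per period; see \cite{EN04}. Its usual proof multiplies by a polynomial of low degree. The next proof uses a variant of that device which works in all dimensions.

\begin{thm}\label{T:order}
Let $S\subseteq\R^d$ be a spectrum. If $0\in S$ then $D_S(\lambda)=\infty$. If $0\notin S$ then there is $C_S>0$ such that
\[
\frac{\pi\,\nu(S)}{2\arcsin\lambda}\leq D_S(\lambda)\leq\frac{C_S}\lambda\qquad\text{for all }0<\lambda<1.
\]
\end{thm}

\begin{proof}
By Theorem \ref{T:main} and \eqref{E:tone}, it remains to prove that $m_S(\lambda)\geq c\lambda$ when $0\notin S$. Let $g\neq0$ be a real trigonometric polynomial on $\R^d/T\Z^d$ with $|g|\leq1$, whose frequencies have Euclidean norm in $[a,b]$, where $a>0$ and $T$ is large. By Lemma \ref{L:per}, it suffices to show that $|\{|g|\leq\lambda\}|\geq c\lambda T^d$. Constants will depend only on $a,b,d$.

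The real trigonometric polynomials with frequencies of norm at most $a/4$ form a space of dimension $n\geq cT^d$. We choose points $y_1,\dots,y_n$ inductively. Let $q_k\neq0$ in this space vanish at $y_1,\dots,y_{k-1}$, and let $y_k$ maximize $|gq_k^2|$. Let $G$ be the multiple of $gq_k^2$ with $G(y_k)=1$. Its frequencies have norm in $[a/2,2b]$, so it is $2b$-Lipschitz. In particular, $y_k$ is at distance at least $1/(2b)$ from all the earlier points.

Fix a Schwartz function $\psi\geq0$ with $\psi(0)>0$ whose frequencies have norm at most $a/4$. Then $\int G(y_k+t)\psi(t)\,dt=0$. The positive part of $G$ contributes at least a fixed constant to this integral, and $|G|\leq1$. So there is $z$ within distance $C$ of $y_k$ with $G(z)\leq-c$. Hence $g$ has opposite signs on two balls of a fixed radius centered at $y_k$ and $z$. Each line parallel to $z-y_k$ which meets these balls has a zero of $g$ within distance $C$ of $y_k$, and $|g|\leq\lambda$ within distance $\lambda/b$ of that zero. Thus $\{|g|\leq\lambda\}$ has measure at least $c\lambda$ in a ball of radius $C$ about $y_k$. These $n$ balls have bounded overlap, which finishes the proof.
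\end{proof}

When $d\geq2$, this order cannot in general be reached by regular sampling.

\begin{prop}
Let the spectrum $S\subseteq\R^d$ contain an annulus $\{a\leq\|\xi\|_2\leq b\}$ with $0<a<b$. There is $c>0$ such that, for all small $\lambda$, every lattice which does stable $\lambda$-saturation recovery on $X_S$ has density at least $c\lambda^{-d}$.
\end{prop}

\begin{proof}
The density $D$ of such a lattice $\Lambda$ is large by Theorem \ref{T:order}. By Minkowski's theorem there is $v\neq0$ with $\|v\|_2\leq CD^{1/d}$ and $v\cdot t\in\pi\Z$ for all $t\in\Lambda$. Passing to a multiple, we may assume that $\|v\|_2$ is comparable to $D^{1/d}$. Then $a\leq\|v\|_2/n\leq b$ for some $n\in\N$. The tone $\sin(v\cdot t/n+\pi/(2n))$ has modulus at least $1/n$ on $\Lambda$. If $1/n>\lambda$, then its approximations in $X_S$ have no unsaturated samples in arbitrarily large cubes, contrary to Proposition \ref{P:char} and Lemma \ref{L:Landau}. So $\lambda\geq1/n\geq cD^{-1/d}$.
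\end{proof}

For a single band we can also determine the dependence on the spectrum.

\begin{thm}\label{T:band}
Let $S=[-b,-a]\cup[a,b]$ with $0<a<b$, and let $0<\lambda\leq1/4$. Then
\[
\frac{b(b-a)}{6\pi a\lambda}\leq D_S(\lambda)\leq\frac{b(b-a)}{2a\lambda}.
\]
\end{thm}

\begin{proof}
As $\nu(S)=(b-a)/\pi$, we must show that $2a\lambda/(\pi b)\leq m_S(\lambda)\leq6a\lambda/b$.

Let $g$ be a real trigonometric polynomial with frequencies in $S$ and $|g|\leq1$. Suppose that a bounded component $(s_1,s_2)$ of $\{|g|<\lambda\}$ contains zeros $z_1,\dots,z_k$. The interpolation remainder formula and Bernstein's inequality give $\lambda\leq\frac{b^k}{k!}\prod_j|s_i-z_j|$ for $i=1,2$. Multiplying these inequalities and using $k!\geq k^ke^{1-k}$ gives
\[
s_2-s_1\geq\tfrac2b(k!\lambda)^{1/k}\geq2k\lambda/b.
\]
By the Sturm--Hurwitz theorem, $|g|\leq\lambda$ on a proportion at least $2a\lambda/(\pi b)$ of each period. We apply this to a slightly larger band and a slightly smaller level. Lemma \ref{L:per} then gives the lower bound for $m_S(\lambda)$.

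For the upper bound, let $M$ be the largest even integer with $(M-1)a<b$, so that $M\geq2b/(3a)$. Let $g$ be the Fej\'er mean of degree $M-1$ of $\operatorname{sign}(\sin x)$. Then $|g|\leq1$, the function $g$ has the symmetries of the sine, and
\[
g'(x)=\frac{4\sin^2(Mx/2)\cos x}{\pi M\sin^2x}.
\]
So $g$ increases on $[0,\pi/2]$, and $g'\geq M/6$ on $[0,\pi/(2M)]$. As $\lambda<\pi/12$, we have $|g|\leq\lambda$ on a proportion at most $12\lambda/(\pi M)\leq6a\lambda/b$ of each period. For $\omega$ slightly larger than $a$ and $\delta$ small, $g(\omega t)\sin(\delta t)/(\delta t)$ belongs to $X_S$. Letting $\delta\to0$ and using \eqref{E:limit} finishes the proof.
\end{proof}

\section{Narrow spectra}\label{S:narrow}

Theorem \ref{T:band} shows that in a wide band some signals are unclipped for much less time than a pure tone. We now prove that this never happens in a narrow band. Such a signal is a slowly modulated tone. Modulating its phase may increase the clipped time, while lowering its envelope decreases it. We will show that the first effect is at most a small multiple of the second.

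\begin{thm}\label{T:arcsine}
There is an absolute constant $\vp>0$ with the following property. If $f$ is a real trigonometric polynomial with period $T$, frequencies in $\pm[1-\vp,1+\vp]$, and $|f|\leq1$, then
\[
|\{t\in[0,T]:|f(t)|\leq\lambda\}|\geq\frac{2T}\pi\arcsin\lambda\qquad\text{for all }0<\lambda<1.
\]
\end{thm}

\begin{proof}
All constants in this proof are absolute, and $\vp$ is taken small in terms of them. Assume that $f\neq0$, and write $f=\operatorname{Re}F$, where $F$ has only positive frequencies. The function $G(z)=e^{-iz}F(z)$ has exponential type at most $\vp$. Within distance $\pi$ of a maximum of $|G|$ on $\R$, Bernstein's inequality gives a point where $f\geq(1-\pi\vp)\|G\|_\infty$. So $\|G\|_\infty\leq2$, and $|G^{(k)}(z)|\leq2\vp^ke^{\vp|\operatorname{Im}z|}$ for $k\geq0$.

Write $F^*(z)=\overline{F(\bar z)}$, and put
\[
U=1-FF^*,\qquad U^\sharp(t)=\max_{|z-t|\leq1/\vp}|U(z)|,\qquad\mathcal E=\int_0^T|U|.
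\]
The function $U$ is $T$-periodic with frequencies in $[-2\vp,2\vp]$. Writing it as its own convolution with a band-limited Schwartz kernel at scale $1/\vp$ gives
\[
U^\sharp\leq C,\qquad\int_0^TU^\sharp\leq C\mathcal E,\qquad\int_0^T|U'|\leq C\vp\mathcal E.
\]
By the last inequality and the coarea formula, we can choose $\theta\in[2/5,1/2]$ so that the equation $|F(t)|=\theta$ has at most $C\vp\mathcal E$ solutions per period.

A \emph{lobe} is a closed interval between consecutive zeros of $f$. It is \emph{low} if $|F|<\theta$ on it, and \emph{high} otherwise. Let $\beta=\arccos\lambda$ and $\kappa=\min(\beta,\frac\pi2-\beta)$. For a lobe $I$ let
\[
\Delta(I)=|I\cap\{|f|>\lambda\}|-\tfrac{2\beta}\pi|I|.
\]
We must show that the sum of $\Delta(I)$ over one period is at most $0$.

\emph{Step 1: low lobes.} We claim that a low lobe $I$ of length $\ell$ satisfies $\max_I|f'|\leq2/\ell$.

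First suppose that $\ell$ is large. We use the principle, due to Logan \cite{L65}, that a high-pass signal is very small on a long interval where it keeps its sign. Let $k$ be the largest even integer below $\ell/(8e)$, and let $\psi(t)=\big(\frac{\sin(t/2k)}{t/2k}\big)^k\geq0$. This function has frequencies in $[-\frac12,\frac12]$, and its integral over $|t|\geq\ell/4$ is at most $Ce^{-c\ell}$. For $x$ in the middle half of $I$ we have $\int f(t)\psi(t-x)\,dt=0$. As $f$ has constant sign on $I$, it follows that $\|f\psi(\cdot-x)\|_1\leq Ce^{-c\ell}$. Now $F\psi(\cdot-x)$ is the convolution of $f\psi(\cdot-x)$ with a fixed Schwartz function, so $|G(x)|\leq Ce^{-c\ell}$.

We apply the two-constants theorem in the disc of radius $\ell$ concentric with $I$, slit along the middle half of $I$. As $|G|\leq2e^{\vp\ell}$ there, we get $|G|\leq Ce^{-c\ell}$ on the concentric disc of radius $3\ell/4$. Since $|f'|\leq|G|+|G'|$, the claim follows for all $\ell\geq\ell_0$, where $\ell_0$ is absolute.

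Now let $\ell<\ell_0$. If $|G|\leq1/\ell_0$ somewhere on $I$, then $|f'|\leq1/\ell_0+2\vp\ell_0+2\vp\leq2/\ell$ on $I$. Otherwise the argument of $F$ increases with speed at least $1-2\vp\ell_0$ on $I$, so $\ell\leq\pi/(1-2\vp\ell_0)$, while $|f'|\leq\frac12+2\vp$. This proves the claim.

As $f$ vanishes at both ends of $I$, the claim shows that $|f|\leq\lambda$ on a subset of $I$ of measure at least $\lambda\ell$. If $\lambda\leq1/2$, this gives $\Delta(I)\leq(\frac2\pi\arcsin\lambda-\lambda)\ell\leq-\lambda\ell/3$. If $\lambda>1/2$, then $\Delta(I)=-2\beta\ell/\pi$. Since $3/4\leq U\leq1$ on $I$, in both cases
\begin{equation}\label{E:low}
\Delta(I)\leq-c\kappa\int_I|U|.
\end{equation}

\emph{Step 2: high lobes.} We have $|G|\geq1/3$ on the complex disc of radius $c/\vp$ about any real point where $|F|\geq\theta$. On such discs we can write $F/F^*=e^{2i\varphi}$, where $\varphi$ is analytic and real on $\R$, with $\varphi'=1+O(\vp)$ and $\varphi''=O(\vp)$. Then $|f|=|F||\cos\varphi|$. So a high lobe $I$ has length $\pi+O(\vp)$, and is parametrized as $t=t_I(x)$ by the value $x\in[-\frac\pi2,\frac\pi2]$ of $\varphi$ modulo $\pi$. Here $t_I'=1+O(\vp)$ and $t_I''=O(\vp)$.

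Let $\eta=\vp\min_IU^\sharp\leq C\vp$ and $\alpha(x)=\log|F(t_I(x))|$. Cauchy's estimates for $U=1-e^{2\alpha}$ give $\alpha',\alpha''=O(\eta)$. Hence $\log|f|=\alpha(x)+\log\cos x$ is concave in $x$, and attains its maximum $-p$ at a point $x_0=O(\eta)$. As $|f|\leq1$ and $|F|\geq1/3$, we have $0\leq p\leq\log3$. Also $\alpha=-p+O(\eta)$, so
\begin{equation}\label{E:Up}
|U|\leq C(p+\eta)\qquad\text{on }I.
\end{equation}

Put $\beta'=\beta+\kappa(C_1\eta-p/4)$, where $C_1$ is a large constant. Suppose first that $\beta\leq\pi/4$, so that $\kappa=\beta$. Let $g=-\log\cos$. Comparing second derivatives gives $\log|f|\leq-p-(1-C\eta)g(s)$ at $x=x_0+s$, for $|s|\leq1$. The function $g$ is convex, $g(0)=0$, and $g'\leq2$ on $[0,1]$. Therefore
\[
(1-C\eta)g(\beta')\geq(1-C\eta)(1+C_1\eta)g(\beta)-p\geq g(\beta)-p.
\]
By concavity, $|f|\leq\lambda$ whenever $|x-x_0|\geq\beta'$.

Suppose next that $\beta>\pi/4$, so that $\lambda=\sin\kappa$. We have $|f|\leq e^{-p+C\eta}\cos x$. The derivative of $\log\sin y$ with respect to $\log y$ lies in $[\frac12,1]$ for $0<y\leq1.1$. Therefore
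\[
\cos\beta'=\sin\big(\kappa(1-C_1\eta+p/4)\big)\leq e^{p-C\eta}\sin\kappa,
\]
and $|f|\leq\lambda$ whenever $|x|\geq\beta'$.

In the first case, moving the center of the $x$-interval from $x_0$ to $0$ changes its length in the variable $t$ by $O(\eta\kappa)$. So in both cases
\[
|I\cap\{|f|>\lambda\}|\leq t_I(\beta)-t_I(-\beta)+\kappa(C\eta-cp).
\]
Together with \eqref{E:Up}, this gives
\begin{equation}\label{E:high}
\Delta(I)\leq\int_{-\beta}^\beta\Big(t_I'(x)-\frac{|I|}\pi\Big)dx+\kappa\int_I\big(C\vp U^\sharp-c|U|\big).
\end{equation}

\emph{Step 3: the phase is almost equidistributed.} Let $H\subseteq\R/T\Z$ be the union of the high lobes, and let $P(x)=\sum_{I\text{ high}}t_I'(x)$. We claim that
\begin{equation}\label{E:equi}
\big|\pi P(x)-|H|\big|\leq C\sqrt\vp\,\mathcal E\qquad\text{for }|x|<\pi/2.
\end{equation}
Let $Y=\vp^{-1/2}$, and put
\[
E=e^{-2ix}F/F^*,\qquad K=\frac{1+E}{1-E}=i\cot(\varphi-x).
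\]
For $t$ within distance $2$ of $H$ and $0\leq y\leq Y$, we have $\varphi(t+iy)=\varphi(t)+iy+O(\vp y)$. So $K$ has no poles there with $y>0$. On $H$ it is purely imaginary, with a simple pole of residue $it_I'(x)$ in each high lobe $I$.

Suppose that $H$ is not the whole circle, and let $J$ be a component of $H$. Move each end of $J$ by at most $2$, to a point where $\varphi-x\equiv\pi/2$ modulo $\pi$. This changes the set of poles by $O(1)$ elements, and $K$ is bounded on the vertical segments of height $Y$ above the new ends. We apply Cauchy's theorem to the resulting rectangle, indented at the poles, and take real parts to get
\[
\int_J\operatorname{Re}K(t+iY)\,dt=\pi\sum_{I\subseteq J}t_I'(x)+O(Y).
\]
Each component contains a solution of $|F|=\theta$, so there are at most $C\vp\mathcal E$ components. Hence
\begin{equation}\label{E:contour}
\int_H\operatorname{Re}K(t+iY)\,dt=\pi P(x)+O(\sqrt\vp\,\mathcal E).
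\end{equation}
If $H$ is the whole circle, then \eqref{E:contour} holds without an error term by periodicity.

Now let $E_0=e^{-2ix}F^2=(1-U)E$ and $K_0=(1+E_0)/(1-E_0)$. On the line $\operatorname{Im}z=Y$ we have $|E_0|\leq Ce^{-2Y}$. As $F$ has only positive frequencies, $K_0-1$ has mean zero on this line. For $t\in H$ we also have $|E(t+iY)|\leq Ce^{-2Y}$, so $|(K-K_0)(t+iY)|\leq Ce^{-2Y}U^\sharp(t)$. For $t\notin H$ we have $U(t)\geq3/4$, so $|K_0(t+iY)-1|\leq Ce^{-2Y}|U(t)|$. Thus the left side of \eqref{E:contour} equals $|H|+O(e^{-2Y}\mathcal E)$, which proves \eqref{E:equi}.

The function $P-|H|/\pi$ has integral zero over $[-\frac\pi2,\frac\pi2]$. We apply \eqref{E:equi} on $[-\beta,\beta]$ or on its complement, whichever is shorter, and obtain $\int_{-\beta}^\beta(P-|H|/\pi)\leq C\kappa\sqrt\vp\,\mathcal E$. Summing \eqref{E:low} and \eqref{E:high} now gives
\[
\sum_I\Delta(I)\leq\kappa\,\mathcal E\,(C\sqrt\vp-c)\leq0.\qedhere
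\]
\end{proof}

\begin{cor}\label{C:narrow}
There is an absolute constant $\rho_0>1$ with the following property. Let $S\subseteq\R^d$ be a spectrum, and suppose that there is $e\in\R^d$ with $1\leq|\xi\cdot e|\leq\rho_0$ for all $\xi\in S$. Then
\[
D_S(\lambda)=\frac{\pi\,\nu(S)}{2\arcsin\lambda}\qquad\text{for all }0<\lambda<1.
\]
In particular, if $0<a<b\leq\rho_0a$ and $S=[-b,-a]\cup[a,b]$, then $D_S(\lambda)=(b-a)/(2\arcsin\lambda)$.
\end{cor}

\begin{proof}
Take $\rho_0=1+\vp/2$, with $\vp$ as in Theorem \ref{T:arcsine}. For $f\in X_S$ and $t\in\R^d$, the function $s\mapsto f(t+se)$ is bounded by $1$ and has frequencies in $\pm[1,\rho_0]$. Let $\lambda'<\lambda$. By Theorem \ref{T:arcsine} and Lemma \ref{L:per}, this function has modulus at most $\lambda$ on a proportion at least $\frac2\pi\arcsin\lambda'-o(1)$ of every long interval, uniformly in $f$ and $t$. Fubini's theorem gives $m_S(\lambda)\geq\frac2\pi\arcsin\lambda'$. We let $\lambda'\to\lambda$ and apply \eqref{E:tone} and Theorem \ref{T:main}.
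\end{proof}

By Theorem \ref{T:band}, the formula in Corollary \ref{C:narrow} fails for wide bands. This leaves the following questions.

\begin{prob}
What is the supremum of the values $\rho_0$ for which Corollary \ref{C:narrow} holds? What is the exact value of $m_S(\lambda)$ for a wider band?
\end{prob}

\begin{prob}
Is there an explicit full spark set of positive density? How does the best constant in \eqref{E:stable} behave as the density decreases to $D_S(\lambda)$?
\end{prob}

\end{document}
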